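\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{A short convergence proof for Nash equilibrium seeking in diagonally dominant games over row-stochastic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Bianchi, D\"orfler, Nguyen and Nedi\'c showed that an averaged projected-gradient algorithm converges to a Nash equilibrium over any fixed, strongly connected digraph with row-stochastic weights, using step-sizes that do not depend on the network. Their theorem covers convex games that have an equilibrium and a Lipschitz, block-diagonally dominant pseudo-gradient. Its proof rests on the Krasnoselskii--Mann theorem for general normed spaces. We give a short, self-contained proof that does not need this result. One row-stochastic matrix controls both the squared errors and the squared increments of the agents' estimates, and adding the two inequalities yields a vector Lyapunov function. The same computation bounds the fixed-point residual by $O(1/\sqrt{k})$, with a constant that does not depend on the network.
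\end{abstract}

\section{Introduction}

In Nash equilibrium (NE) seeking under partial-decision information, each agent minimizes a cost that depends on actions it cannot observe. It must estimate these actions by communicating with its neighbors. When communication is directed, row-stochastic weights are the natural choice, because each agent can assign them on its own.

Algorithms with such weights were analyzed under strict or strong monotonicity in \cite{SP,BG,NNN}. Nguyen, Bianchi, D\"orfler, Nguyen and Nedi\'c \cite{source} replaced monotonicity by block-diagonal dominance, and obtained convergence with step-sizes that each agent computes from its own cost. They write their algorithm as the averaged iteration of a composition of three operators, and show that each operator is nonexpansive in a block-maximum norm. They then invoke the Krasnoselskii--Mann (KM) theorem in the form of \cite{BRS}.

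The main difficulty lies in this last step. The block-maximum norm does not come from an inner product, so the elementary Hilbert-space proof that the residual vanishes does not apply. One needs the theorem of Ishikawa \cite{Ishikawa}; see also \cite{EO,GK,HM}, and \cite{TBT} for related results in the maximum norm. The standard proof, of which \cite[Lemma~4.2]{Wihler} is a recent version, supposes that the residual has a positive limit. It then shows that the orbit drifts too far over a long time window, while controlling errors that grow exponentially with the length of the window. In finite dimension these estimates can be traded for an analysis of a limiting orbit, which is again indirect and gives no rate. The $O(1/\sqrt{k})$ rate for general norms \cite{BB,CSV} is harder still: the proof in \cite{CSV} uses a two-index recursion, random walks and special functions.

\textbf{Contributions.} We prove \cite[Theorem~1]{source} at full strength without any of this theory. The idea is to postpone taking the maximum over the blocks. Let $e^k$ and $d^k$ list the squared Euclidean norms of the blocks of the error and of the increment at time $k$. We show that
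\[
e^{k+1}+\rho\, d^{k+1}\le Me^k,\qquad d^{k+1}\le Md^k
\]
for a constant $\rho>0$ and \emph{the same} row-stochastic matrix $M$. Hence the largest entry of $e^k+\rho k\,d^k$ never increases. This one observation replaces Ishikawa's theorem and also gives a rate. A single estimate takes the place of the three nonexpansiveness lemmas. We also include the identification of the fixed points, which is stated without proof in \cite{source}.

The ingredients have clear precedents. The algorithm, the norm $\|\cdot\|_v$ and the estimate \eqref{eq:G}, which we rederive, are from \cite{source}. With one block and $M=1$, the two inequalities above are the classical Hilbert-space argument, presented in \cite[Proposition~11]{CSV} and credited there to Vaisman. Matrix-valued Lipschitz bounds \cite{OR} and vector Lyapunov functions \cite{Bellman} are old tools, and passing squared distances through stochastic weights is common in consensus analysis, e.g., \cite{NNN}. What we add is that the Hilbert-space argument can be run entry by entry, even for games where it fails in every inner-product norm (Section~\ref{sec:example}).

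\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\proj_C$ for the Euclidean projection onto a nonempty closed convex set $C$, and $\one$ for the all-ones vector. Recall that $\proj_C$ is $1$-Lipschitz. Inequalities between vectors are entrywise. A matrix $M$ is row-stochastic if it is nonnegative and $M\one=\one$. In that case, $0\le u\le Mv$ implies $\|u\|_\infty\le\|v\|_\infty$.

We use the following textbook property of gradient steps (cf.\ \cite[Lemma~10]{QuLi}).

\begin{lemma}\label{lem:grad}
Let $f:\R^m\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $0<\alpha\le 2/(\mu+L)$, as is the case when $0<\alpha<1/L$. Then $u\mapsto u-\alpha\nabla f(u)$ is Lipschitz with constant $1-\alpha\mu\ge0$.
\end{lemma}
\begin{IEEEproof}
If $f$ is $C^2$, the Jacobian of this map is symmetric, with eigenvalues in $[1-\alpha L,\,1-\alpha\mu]$, and $|1-\alpha L|\le1-\alpha\mu$. For general $f$, mollify, which preserves $\mu$ and $L$, and pass to the limit.
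\end{IEEEproof}

\section{Problem Formulation}

The setting and the assumptions are those of \cite{source}.

\subsection{The Game}

Each agent $i\in\I=\{1,\dots,N\}$ selects an action $x_i\in\Omega_i\subseteq\R^{n_i}$ and incurs the cost $J_i(x_i,x_{-i})$, where $x_{-i}$ collects the other actions. Put $n=\sum_i n_i$ and $\Omega=\prod_i\Omega_i$. A point $x^*\in\Omega$ is a NE if each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$. Let $\Omega^*$ be the set of these points.

\begin{assumption}[Convexity]\label{as:convex}
Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. Moreover, $\Omega^*\neq\varnothing$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
Each $\nabla_{x_i}J_i$ is Lipschitz continuous on $\R^n$.
\end{assumption}

Let $\ell_{i,j}$ be the Lipschitz constant of $\nabla_{x_i}J_i$ in the variable $x_j$, uniformly in the other variables. As in the proof in \cite{source}, these constants refer to the whole space. Constants valid only on $\Omega$ are treated in Remark~\ref{rem:local}.

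Given step-sizes $\alpha_i>0$, define
\[
G_i(x)=\proj_{\Omega_i}\big(x_i-\alpha_i\nabla_{x_i}J_i(x)\big),\qquad x\in\R^n .
\]
The first-order optimality conditions of the agents' convex problems read
\begin{equation}\label{eq:NE}
x\in\Omega^*\iff x_i=G_i(x)\ \text{ for all } i\in\I .
\end{equation}

\subsection{The Communication}

The agents communicate over a fixed digraph on $\I$. Its weight matrix $W=(w_{il})$ has $w_{il}>0$ whenever $l$ is an in-neighbor of $i$, that is, whenever $i$ receives from $l$.

\begin{assumption}[Communication]\label{as:graph}
The digraph is strongly connected, and $W$ is row-stochastic with positive diagonal.
\end{assumption}

\subsection{Partial-Decision Information Notations}

Agent $i$ stores a vector $\x_i=(\x_{i,j})_{j\in\I}\in\R^n$. The block $\x_{i,i}$ is its own action, and $\x_{i,j}\in\R^{n_j}$ for $j\ne i$ is its estimate of the action of agent $j$. For $\x=(\x_i)_{i\in\I}\in\R^{Nn}$, we set
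\[
\hat\x_i=\sum_{l\in\I}w_{il}\,\x_l,\qquad
Q(\x)=\big(\|\x_{i,j}\|^2\big)_{i,j\in\I}\in\R^{N^2},\qquad
\|\x\|_v=\max_{i,j\in\I}\|\x_{i,j}\| .
\]
Thus $\|Q(\x)\|_\infty=\|\x\|_v^2$. The state in which every agent stores the same $x\in\R^n$ is $\one\otimes x$.

\subsection{The Dominance Assumption}

\begin{assumption}[Block-diagonal dominance]\label{as:dd}
For each $i\in\I$ there is $\mu_i>0$ such that $J_i(\cdot,x_{-i})$ is $\mu_i$-strongly convex for all $x_{-i}\in\R^{n-n_i}$, and $\mu_i\ge\sum_{j\ne i}\ell_{i,j}$.
\end{assumption}

Equality is allowed, so the game may have many equilibria.

\section{Distributed Nash Equilibrium Seeking}

In the algorithm of \cite{source}, each agent mixes the vectors it receives, takes a projected-gradient step in its own action, and averages the result with its previous state. In formulas,
\begin{equation}\label{eq:alg}
\x^{k+1}=\gamma\x^k+(1-\gamma)\A(\x^k),\qquad
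\A(\x)_{i,j}=\begin{cases}\hat\x_{i,j},& j\ne i,\\ G_i(\hat\x_i),& j=i.\end{cases}
\end{equation}
The convergence statement below is \cite[Theorem~1]{source}. The bound \eqref{eq:rate} is a by-product of our proof.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as:convex}--\ref{as:dd} hold, that $0<\alpha_i<1/\ell_{i,i}$ for all $i\in\I$, and that $\gamma\in(0,1)$. Then, from every $\x^0\in\R^{Nn}$, the iterates \eqref{eq:alg} converge to $\one\otimes x^*$ for some $x^*\in\Omega^*$. Moreover, for all $\bar x\in\Omega^*$ and $k\ge0$,
\begin{equation}\label{eq:rate}
\|\x^k-\A(\x^k)\|_v\le\frac{\|\x^0-\one\otimes\bar x\|_v}{\sqrt{\gamma(1-\gamma)(k+1)}} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We first establish two properties of $\A$.

\begin{lemma}\label{lem:fix}
The fixed points of $\A$ are the vectors $\one\otimes x$ with $x\in\Omega^*$.
\end{lemma}
\begin{IEEEproof}
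By \eqref{eq:NE}, $\one\otimes x$ is fixed if and only if $x\in\Omega^*$. The usual maximum principle shows that every fixed point $\x$ has this form. Fix $j$ and let $r_i=\|\x_{i,j}-\x_{j,j}\|$. Then $r_j=0$, and $r_i\le\sum_l w_{il}r_l$ for $i\ne j$. If $\max_i r_i>0$, the set of maximizers excludes $j$ and therefore contains all in-neighbors of its members. No path from $j$ can enter this set, which contradicts strong connectivity.
\end{IEEEproof}

\begin{lemma}\label{lem:P}
There is a row-stochastic matrix $P$ such that $Q(\A(\x)-\A(\y))\le P\,Q(\x-\y)$ for all $\x,\y\in\R^{Nn}$.
\end{lemma}
\begin{IEEEproof}
Let $c_{im}=\alpha_i\ell_{i,m}$ for $m\neq i$, and $c_{ii}=1-\sum_{m\ne i}c_{im}$. By Assumption~\ref{as:dd}, $c_{ii}\ge1-\alpha_i\mu_i\ge0$. The map $G_i$ is $c_{im}$-Lipschitz in its $m$-th block, by Lemma~\ref{lem:grad} if $m=i$ and by the definition of $\ell_{i,m}$ otherwise. Changing one block at a time gives
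\begin{equation}\label{eq:G}
\|G_i(x)-G_i(y)\|\le\sum_{m}c_{im}\|x_m-y_m\|,\qquad x,y\in\R^n .
\end{equation}
Hence, with $\z=\x-\y$,
\[
\|\A(\x)_{i,j}-\A(\y)_{i,j}\|\le
\begin{cases}
\sum_{l}w_{il}\|\z_{l,j}\|,& j\ne i,\\[2pt]
\sum_{l,m}w_{il}\,c_{im}\|\z_{l,m}\|,& j=i.
\end{cases}
\]
In both cases the right side is a convex combination of the numbers $\|\z_{l,m}\|$, with weights that do not depend on $\x,\y$. Take these weights as row $(i,j)$ of $P$, square both sides, and use the convexity of $t\mapsto t^2$.
\end{IEEEproof}

Let $\bar\x$ be any fixed point of $\A$. One exists by Lemma~\ref{lem:fix}, since $\Omega^*\ne\varnothing$. Define
\[
M=\gamma I+(1-\gamma)P,\qquad \rho=\frac{\gamma}{1-\gamma},\qquad
e^k=Q(\x^k-\bar\x),\qquad d^k=Q(\x^k-\x^{k-1}),
\]
with $d^0=0$. The matrix $M$ is row-stochastic. For $a=\x-\y$ and $b=\A(\x)-\A(\y)$, expanding the squares in each block and applying Lemma~\ref{lem:P} gives
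\[
Q\big(\gamma a+(1-\gamma)b\big)+\gamma(1-\gamma)\,Q(a-b)=\gamma Q(a)+(1-\gamma)Q(b)\le M\,Q(a).
\]
We use this twice. For $(\x,\y)=(\x^k,\bar\x)$, we have $a-b=(\x^k-\x^{k+1})/(1-\gamma)$. For $(\x,\y)=(\x^k,\x^{k-1})$, we drop the term in $Q(a-b)$. The results are
\begin{align}
e^{k+1}+\rho\,d^{k+1}&\le Me^k &&(k\ge0),\label{eq:e}\\
d^{k+1}&\le Md^k &&(k\ge1).\label{eq:d}
\end{align}
Adding $\rho k$ times \eqref{eq:d} to \eqref{eq:e}, we obtain
\begin{equation}\label{eq:V}
e^{k+1}+\rho(k+1)\,d^{k+1}\le M\big(e^k+\rho k\,d^k\big)\qquad(k\ge0).
\end{equation}
So $\|e^k+\rho k\,d^k\|_\infty$ is nonincreasing, and $\rho(k+1)\|d^{k+1}\|_\infty\le\|e^0\|_\infty$. This is \eqref{eq:rate}, because $d^{k+1}=(1-\gamma)^2Q(\x^k-\A(\x^k))$.

By \eqref{eq:e}, the distance $\|\x^k-\bar\x\|_v$ is nonincreasing for every fixed point $\bar\x$. The iterates are therefore bounded and have a cluster point $\x^*$. By \eqref{eq:rate} and the continuity of $\A$, this point is fixed. Then $\|\x^k-\x^*\|_v$ is nonincreasing and tends to zero along a subsequence, so $\x^k\to\x^*$. By Lemma~\ref{lem:fix}, $\x^*=\one\otimes x^*$ with $x^*\in\Omega^*$.
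\end{IEEEproof}

The proof is now complete; the rest of the paper comments on its scope.

\begin{remark}
The proof does not use $w_{ii}>0$, and it uses the step-size bound only through Lemma~\ref{lem:grad}. Theorem~\ref{thm} thus holds without self-loops, and for all $0<\alpha_i\le2/(\mu_i+\ell_{i,i})$.
\end{remark}

\begin{remark}
The bound \eqref{eq:rate} concerns the residual, not the distance to the limit. A bound of the same order follows by combining \cite{source} with the general-norm estimate \cite[Eq.~(13)]{CSV}, which carries an extra factor $2/\sqrt{\pi}$. Inequality \eqref{eq:V} gives the Hilbert-space constant of \cite[Proposition~11]{CSV} directly.
\end{remark}

\begin{remark}\label{rem:local}
Suppose that the constants $\mu_i$ and $\ell_{i,j}$ are valid only on $\Omega$. Then \eqref{eq:G} still holds for $x,y\in\Omega$. Indeed, $\proj_{\Omega_i}$ factors through the projection onto the affine hull of $\Omega_i$. Within that hull, the proof of Lemma~\ref{lem:grad} applies along segments in the relative interior of $\Omega_i$, and the bound extends to $\Omega_i$ by continuity. The map $T=\gamma\,\mathrm{Id}+(1-\gamma)\A$ preserves the closed set $\Omega^N$, so our proof applies unchanged when $\x^0\in\Omega^N$. This is the variant noted in \cite{source}.

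If Assumption~\ref{as:lip} is kept, convergence also follows for every $\x^0$, although we do not claim \eqref{eq:rate} in that case. Fix $j$ and let $\delta^k_i=\operatorname{dist}(\x^k_{i,j},\Omega_j)$. By convexity of the distance, $\delta^{k+1}\le(\gamma I+(1-\gamma)W^{(j)})\delta^k$, where $W^{(j)}$ is $W$ with row $j$ set to zero. Since $W$ is irreducible, $W^{(j)}$ has spectral radius below one. Hence $\y^k=\proj_{\Omega^N}(\x^k)$ satisfies $\x^k-\y^k\to0$ geometrically. As $T$ is Lipschitz on $\R^{Nn}$, the errors $\varepsilon_k=\|\y^{k+1}-T(\y^k)\|_v$ are summable. As $T$ is nonexpansive on $\Omega^N$ in $\|\cdot\|_v$, we have $\|\y^{k+m}-T^m(\y^k)\|_v\le\sum_{s\ge k}\varepsilon_s$ for all $m$. Each orbit $(T^m(\y^k))_m$ converges to a point of the closed set $\{\one\otimes x: x\in\Omega^*\}$. Therefore $(\y^k)$ is Cauchy with its limit in that set, and $(\x^k)$ has the same limit.
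\end{remark}

\section{An Example}\label{sec:example}

One might hope to shorten the proof further by finding a weighted Euclidean norm in which $\A$ is nonexpansive. In general there is none. Take three agents with $\Omega_i=\R$ and
\[
J_1(x)=J_2(x)=\tfrac12(x_1-x_2)^2,\qquad J_3(x)=\tfrac12\big(x_3-|x_1|\big)^2 .
\]
Here $\mu_i=\ell_{i,i}=\sum_{j\ne i}\ell_{i,j}=1$ for every $i$, and $\Omega^*=\{(t,t,|t|):t\in\R\}$. Theorem~\ref{thm} therefore applies on any network satisfying Assumption~\ref{as:graph}. By Lemma~\ref{lem:fix}, the fixed points of $\A$ form a nonconvex set. However, a map on $\R^{Nn}$ that is nonexpansive in an inner-product norm has a convex set of fixed points. So neither $\A$ nor the averaged map in \eqref{eq:alg} is nonexpansive in any such norm, while the vector inequality \eqref{eq:V} holds.

\section{Conclusions and Future Work}

Under the assumptions of \cite{source}, convergence of the averaged projected-gradient algorithm follows from one vector Lyapunov inequality, which also bounds the residual. No fixed-point theory in general normed spaces is required. Inequality \eqref{eq:d} compares two consecutive steps of the same map, so the argument does not cover time-varying networks. It would be interesting to find a substitute for it in that setting.

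\end{document}
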